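\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newcommand{\GO}{\mathcal{O}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A Proof of the LU-Krylov Theorem by Row Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the theorem of Dumas, Pernet and Wan that their LU-Krylov
algorithm finds the characteristic polynomial of any $n\times n$ matrix over a
field in $\GO(n^3)$ field operations. Starting vectors are nonzero and, as in
their analysis, each Krylov sequence is stopped at its first linear dependency.
We first prove the theorem by evaluating one determinant in two ways, both by
row operations. The proof needs no invariant subspace, no companion matrix and
no Krylov change of basis. We then show that, with classical arithmetic, the
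cost $\frac83n^3+\GO(n^2)$ of the generic case is also the worst case.
\end{abstract}

\section{Introduction}

The iterates $v,Av,A^2v,\dots$ of a vector give a factor of the characteristic
polynomial $\chi_A(x)=\det(xI-A)$. The LU-Krylov algorithm of Dumas, Pernet and
Wan \cite{DPW} finds this factor by Gaussian elimination. It then reuses the
elimination to form a smaller matrix, which carries the remaining factor. Their
main theorem \cite[Theorem 2.1]{DPW}, on which their integer algorithms rest,
states that this is correct and costs $\GO(n^3)$ field operations.

Other algorithms are asymptotically faster. If matrices are multiplied in
$\GO(n^\omega)$ operations, with $\omega>2$, then Keller-Gehrig \cite{KG}
reaches $\GO(n^\omega\log n)$, and Neiger and Pernet \cite{NeiPer} reach
$\GO(n^\omega)$. Our subject is the theorem on LU-Krylov itself.

The arguments known to us for this algorithm and its close relatives share one
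plan. The iterates span an invariant subspace, $A$ acts on it by a companion
matrix, and one works out the action of $A$ on the quotient. In \cite{DPW}, and
in the adaptation by Pernet, Rondepierre and Villard \cite{PRV}, this is done
by completing a basis and conjugating $A$ to block triangular form. The plan
also underlies the method of Frobenius as presented in \cite[\S2.8.1]{AL}, and
the relative order polynomials of Neunh\"offer and Praeger \cite{NeuPra}.

Here we start instead from the bordered determinant of Krylov \cite{Kry}, whose
first column is $1,x,\dots,x^n$ (see \cite[Chapter VII, \S8]{Gan}). It is a
constant multiple of $\chi_A$, but the constant is zero when $v$ has only $k<n$
independent iterates. We repair it by replacing its last $n-k$ rows with rows
of the characteristic matrix. A step of LU-Krylov is then a Gaussian
elimination on this one matrix, and both factors of $\chi_A$ appear together.
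The case $k=n$ of the argument is Krylov's, and the block elimination is the
usual Schur complement computation. The contribution is the completed
determinant for $k<n$ and its use to prove the theorem, which we have not found
in the literature.

Section \ref{sec:krylov} contains the algorithm and the whole proof. Section
\ref{sec:compare} compares it with the usual proof and gives the worst-case
constant.

\section{Krylov's determinant}\label{sec:krylov}

Let $A$ be an $n\times n$ matrix over an arbitrary field, with $n\geq1$. Blocks
may be empty, and an empty determinant equals $1$.

\subsection{Elimination of the iterates}

The first stage eliminates the rows $v^T,(Av)^T,\dots$ as they are produced,
and stops when one of them reduces to zero.

\begin{algorithm}[H]
\caption{\texttt{MinPoly}, with early termination \cite[\S2.1]{DPW}}
\label{alg:minpoly}
\begin{algorithmic}[1]
\REQUIRE an $n\times n$ matrix $A$ and a vector $v\neq0$
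\ENSURE the factorization (\ref{eq:lu}) and the polynomial $f$ of (\ref{eq:f})
\FOR{$i=0,1,2,\dots$}
\STATE compute $A^iv$ (from $A^{i-1}v$ if $i>0$) and copy it into a row $s$,
  in the current column order
\STATE for $j=1,\dots,i$, subtract from $s$ the multiple of $s_j$ that cancels
  its $j$th entry
\STATE if $s=0$, set $k=i$ and leave the loop
\STATE bring a nonzero entry of $s$ to position $i+1$ by a column exchange,
  and set $s_{i+1}=s$
\ENDFOR
\STATE compute $f$ by (\ref{eq:f})
\end{algorithmic}
\end{algorithm}

After line 3 the first $i$ entries of $s$ are zero. So the exchange leaves the
earlier pivots in place, and the loop stops with $1\leq k\leq n$. Collect the
pivot rows $s_1,\dots,s_k$ in $[S_1\ S_2]$, the multipliers in $L_1$ and
$\ell$, and the exchanges in a permutation matrix $P$. Then
\begin{equation}\label{eq:lu}
\begin{bmatrix}v&Av&\cdots&A^kv\end{bmatrix}^T
=\begin{bmatrix}L_1\\ \ell\end{bmatrix}
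 \begin{bmatrix}S_1&S_2\end{bmatrix}P,
\end{equation}
where $L_1$ is $k\times k$ unit lower triangular, $\ell$ is a row, and $S_1$ is
$k\times k$ upper triangular and invertible. The output polynomial is
\begin{equation}\label{eq:f}
f=x^k-\ell L_1^{-1}\xi,\qquad\text{where }\xi=(1,x,\dots,x^{k-1})^T.
\end{equation}
It is the minimal polynomial of $v$, but the proof will not use this fact.

Early termination is described at the end of \cite[\S2.1]{DPW} and is the
variant costed in the proof given there. The sign in (\ref{eq:f}) follows the
text of that section; the plus sign in its listing is a misprint.

\subsection{The LU-Krylov theorem}

The second stage reduces $n-k$ more rows by the same pivots, and recurses on
what is left.

\begin{algorithm}[H]
\caption{\texttt{LUK}: LU-Krylov \cite[Algorithm 2.2]{DPW}}\label{alg:luk}
\begin{algorithmic}[1]
\REQUIRE an $n\times n$ matrix $A$ over a field
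\ENSURE $\chi_A$
\STATE choose $v\neq0$ and get $k,f,S_1,S_2,P$ from \texttt{MinPoly}$(A,v)$
\STATE if $k=n$, return $f$
\STATE write $B=PA^TP^T=\begin{bmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{bmatrix}$,
  with $B_{11}$ of order $k$
\STATE compute $D=B_{22}-B_{21}S_1^{-1}S_2$, by reducing the rows of
  $[B_{21}\ B_{22}]$ with $s_1,\dots,s_k$
\STATE return $f\cdot\texttt{LUK}(D)$
\end{algorithmic}
\end{algorithm}

In \cite{DPW} the vector $v$ is drawn at random. A zero draw makes no progress
and is discarded; apart from this, the choice does not matter.

\begin{thm}[Dumas, Pernet and Wan]\label{thm:main}
For every $n\times n$ matrix $A$ over a field and every choice of the nonzero
vectors, algorithm \ref{alg:luk} returns $\chi_A$ after $\GO(n^3)$ field
operations.
\end{thm}

\begin{proof}
Put $w_i=(A^iv)^TP^T$, so that $w_i=w_{i-1}B$, and let $E=[0\ \ I_{n-k}]$.
Consider the square matrix of order $n+1$
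\[
H=\begin{bmatrix}
1&w_0\\ x&w_1\\ \vdots&\vdots\\ x^k&w_k\\ 0&E(B-xI)
\end{bmatrix}.
\]

\emph{First evaluation.} For $i=k,\dots,1$, subtract from the row
$[x^i\ \ w_i]$ the row above it multiplied by $x$. This leaves
$[0\ \ w_{i-1}(B-xI)]$. Now expand along the first column. By (\ref{eq:lu}) the
rows $w_0,\dots,w_{k-1}$ form $L_1[S_1\ S_2]$, so
\[
\det H=\det\left(\begin{bmatrix}L_1S_1&L_1S_2\\0&I\end{bmatrix}(B-xI)\right)
=\det S_1\,\det(B-xI).
\]

\emph{Second evaluation.} Apply to $H$ the elimination done by the algorithm.
That is, multiply the first $k$ rows by $L_1^{-1}$, then subtract $\ell$ times
this new block from the next row, and $B_{21}S_1^{-1}$ times it from the last
$n-k$ rows:
\[
H=\begin{bmatrix}
\xi&L_1S_1&L_1S_2\\ x^k&\ell S_1&\ell S_2\\ 0&B_{21}&B_{22}-xI
\end{bmatrix}
\longrightarrow
\begin{bmatrix}
L_1^{-1}\xi&S_1&S_2\\ f&0&0\\ \ast&0&D-xI
\end{bmatrix}.
\]
Expanding along the row of $f$ gives
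\[
\det H=(-1)^kf\,\det S_1\,\det(D-xI).
\]

Cancel $\det S_1$ and multiply by $(-1)^n$ to get $\chi_B=f\chi_D$. Since $B$
is $A^T$ with its indices renumbered, $\chi_B=\chi_A$. Correctness follows by
induction on $n$, with $\chi_D=1$ when $k=n$.

Apart from the recursion, a call makes $k$ matrix-vector products, reduces
$n+1$ rows by at most $k$ pivots each, solves one triangular system of order
$k$, and multiplies polynomials of degrees $k$ and $n-k$. This costs
$\GO(kn^2)$. All calls have order at most $n$ and their values of $k$ add up to
$n$, so the total is $\GO(n^3)$.
\end{proof}

Note that the two evaluations use only (\ref{eq:lu}), (\ref{eq:f}) and the
formula for $D$. They therefore apply unchanged when these are computed by
block elimination, as in the implementation of \cite{DPW}.

As an illustration, take the $5\times5$ matrix of \cite[\S4.1]{DPW}, over
$\mathbb{Q}$. It has $1$ in the first row, in the first column and on the
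diagonal, and $-1$ elsewhere. With $v=e_1$ we get $k=2$ and $P=I$, and the
second evaluation reads
{\small\setlength{\arraycolsep}{3pt}
\[
\left[\begin{array}{c|cc|ccc}
1&1&0&0&0&0\\
x&1&1&1&1&1\\ \hline
x^2&5&-1&-1&-1&-1\\ \hline
0&1&-1&1-x&-1&-1\\
0&1&-1&-1&1-x&-1\\
0&1&-1&-1&-1&1-x
\end{array}\right]
\longrightarrow
\left[\begin{array}{c|cc|ccc}
1&1&0&0&0&0\\
x-1&0&1&1&1&1\\ \hline
x^2+x-6&0&0&0&0&0\\ \hline
x-2&0&0&2-x&0&0\\
x-2&0&0&0&2-x&0\\
x-2&0&0&0&0&2-x
\end{array}\right].
\]}%
Hence $\chi_A=(x^2+x-6)(x-2)^3=x^5-5x^4+40x^2-80x+48$.

\section{Comparison with the earlier analysis}\label{sec:compare}

\subsection{The proofs}

Starting from (\ref{eq:lu}), the shortest earlier argument that we know has
four steps.
\begin{enumerate}
\item Show that $f(A)v=0$, so that the iterates span an invariant subspace on
  which $A$ acts by the companion matrix of $f$.
\item Show, by a separate determinant computation, that this companion matrix
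  has characteristic polynomial $f$.
\item Complete the basis, or pass to the quotient, to split $\chi_A$ into two
  factors.
\item Identify the second factor with $\chi_D$.
\end{enumerate}
The proof in \cite{DPW} takes step 2 as known. It does steps 3 and 4 by
inverting the completed basis and multiplying out the conjugate.

In the proof above, steps 1 to 3 are replaced by the subtraction of consecutive
rows, which uses only $w_i=w_{i-1}B$. Step 4 becomes a repetition of the
algorithm's own elimination, where $f$ and $D$ appear by their definitions. The
earlier argument is also short once its standard lemmas are granted; the saving
is that those lemmas are no longer needed. In fact step 2 comes out as a
special case: for a companion matrix and $v=e_1$ we have $L_1=S_1=I$, and
$\ell$ is the transposed last column of $A$. The summation of the costs is
essentially that of \cite{DPW}.

\subsection{The constants}

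For a generic matrix there is no recursive call, and the cost is
$\frac83n^3+\GO(n^2)$ \cite[\S3.1]{DPW}. Since the Krylov elimination and the
computation of $D$ are a single elimination, the general case is just as easy
to count. We count additions, subtractions, sign changes, multiplications and
divisions. Zero tests and exchanges are free, and we do not operate on the
zeros created by elimination or on the leading ones of $L_1$ and of monic
polynomials.

\begin{lem}\label{lem:cte}
With classical dense arithmetic, algorithm \ref{alg:luk} as written above uses
at most
\[
\tfrac83n^3+\tfrac12n^2-\tfrac16n
\]
field operations on any $n\times n$ matrix, for any nonzero starting vectors.
The bound is reached when the first call has $k=n$.
\end{lem}

The count is in appendix \ref{app:cte}. Theorem \ref{thm:main} does not depend
on it.

\section{Conclusion}

A step of LU-Krylov is a Gaussian elimination on Krylov's bordered matrix,
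completed by $n-k$ rows of the characteristic matrix. This proves the theorem
over every field, with no genericity assumption, from the elementary rules for
determinants. It also shows that, with classical arithmetic, the eliminations
of all the recursive calls together cost $\frac23n^3+\GO(n^2)$, as a single LU
factorization does.

\appendix
\section{Proof of lemma \ref{lem:cte}}\label{app:cte}

\begin{proof}
Consider a call of order $r\leq n$ with $k$ pivots. The next call, if there is
one, has order $r-k$.

\emph{Iterates.} Each of the $k$ matrix-vector products costs $r(2r-1)$. The
whole run makes $n$ such products, so they cost at most $2n^3-n^2$. Equality
holds when there is a single call.

\emph{Elimination.} The pivot row $s_j$ is applied to the iterates
$A^jv,\dots,A^kv$ and to the $r-k$ rows of $[B_{21}\ B_{22}]$, hence to
$e=r-j+1$ rows. Each application takes one division, $e-1$ multiplications and
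$e-1$ subtractions. Within the call $e$ goes from $r$ down to $r-k+1$, so over
the whole run it takes each value $n,\dots,1$ once. Whatever the values of $k$,
the eliminations therefore cost
\[
\sum_{e=1}^ne(2e-1)=\tfrac23n^3+\tfrac12n^2-\tfrac16n.
\]

\emph{Polynomials.} Computing $-\ell L_1^{-1}$ takes $k(k-1)$ operations and
$k$ sign changes. The product of monic polynomials of degrees $k$ and $r-k$
takes $k(r-k)$ multiplications and as many additions. Together this is
$k^2+2k(r-k)=r^2-(r-k)^2$, which telescopes to $n^2$ over the run.

The three totals add up to the stated bound.
\end{proof}

\end{document}
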